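# On the Optimal Order of Learning Two Markov-Dependent Categories with and without a Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two categories follow an unknown stationary Markov chain of order at most $K$. Its transition probabilities and its amount of dependence are bounded away from zero. The pattern densities are unknown, separated in $L^1$, $\beta$-Hölder, and supported in $[0,1]^d$. We show that, from $m$ classified and $n\ge m$ unclassified patterns, the Bayes decision function is learned with minimax error of order

$$\min\{(m+1)^{-1/2},\,n^{-1/(4K-2)}\}+n^{-\beta/(2\beta+d)}+e^{-\Theta(m)} .$$

No rank or genericity condition is imposed on the chain. If finite memory is replaced by factorially decaying memory, no number of unclassified patterns brings the minimax error below the order $(m+1)^{-1/2}$.

## § 1. Introduction and Summary

This paper takes up the problem of [1], which is to learn the Bayes decision function when the category of a pattern depends on the preceding categories. Two algorithms are given there. The first has a teacher and learns unknown densities. The second has no teacher, but is told the densities. For both, the hypotheses force the conditional probabilities of the categories to converge to constants, so that the dependence disappears in the limit.

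We treat the case in which the dependence persists, the densities are unknown, and the teacher is absent or soon leaves. Dependence is then what makes the unclassified patterns useful, since independent patterns reveal only a mixture of the two densities.

For chains of the first order this case is well understood. A nonsingular transition matrix identifies the model [2], [3], and the densities can be estimated at essentially the usual nonparametric rate [4]. Minimax rates for two categories are given in [5]. For higher orders, an identifiability lemma for a known true order is obtained in [6] by passing to the associated first-order chain. Without any restriction on the memory, the categories cannot in general be separated from the noise [7]. To our knowledge, the optimal rate has not been determined for any order $K\ge2$.

We determine it for two categories and every $K$. The class considered consists of all stationary chains of order at most $K$ whose transition probabilities and dependence are bounded below, together with separated $\beta$-Hölder densities on a cube. With $m$ classified and $n\ge m$ unclassified patterns, the minimax error has the order

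$$\min\{(m+1)^{-1/2},\,n^{-1/(4K-2)}\}+n^{-\beta/(2\beta+d)}+e^{-\Theta(m)}. \tag{1.1}$$

This holds both for the parameters and for the excess probability of misclassification (Theorem 6.2). Three consequences may be noted.

1. A training sequence of length $C\log n$ suffices for learning at a polynomial rate, uniformly over the class.
2. In the first term of (1.1), $m$ classified patterns do the work of $m^{2K-1}$ unclassified ones.
3. A teacher who leaves after $C\log n$ lessons gives the same order as one who stays if and only if $d\ge4\beta(K-1)$.

The last term of (1.1) is familiar from Castelli and Cover [8]. The exponent $1/(4K-2)$ also occurs for mixtures with $K$ components [9], [10], where it comes from moment matching. Here there are only two components, and $K$ is the length of the memory. Our upper bound rests on the commutator of a forward and a backward predictor, with a dominant-term argument of the classical Newton polygon type. Our lower bound combines the thinning of renewal processes with Butterworth's polynomials [11].

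Section 2 quotes two standard lemmas, and Section 3 formulates the problem. Section 4 reduces it to the estimation of two numbers, which a teacher can supply. Section 5 obtains these numbers from unclassified patterns. Section 6 proves the lower bounds.

## § 2. Preliminaries

The two lemmas of this section are known, and their proofs are omitted. The first follows from the covariance inequality under Doeblin's condition [12, Ch. V].

**LEMMA 1.** Let $(Y_t)$ be a stationary Markov chain whose $r$-step kernel dominates $\kappa>0$ times a fixed probability measure. For every square integrable function $W$,

$$\operatorname{Var}\Big(N^{-1}\sum_{t=1}^N W(Y_t)\Big)\le C(r,\kappa)\,N^{-1}E[W(Y_1)^2].$$

The second is the method of Le Cam and Assouad [13, Ch. 2]. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**LEMMA 2.** Let $P_\sigma$, $\sigma\in\{-1,1\}^N$, be laws of the data. Suppose that:

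(i) the loss of an action $a$ under $\sigma$ is at least $\sum_l e_l(a,\sigma_l)$, where $e_l\ge0$ and $e_l(a,1)+e_l(a,-1)\ge s$;

(ii) $\int\min(dP_\sigma,dP_{\sigma'})\ge\kappa$ whenever $\sigma$ and $\sigma'$ differ in one coordinate.

Then every procedure has maximal risk at least $Ns\kappa/2$. Moreover, $\int\min(dP,dP')\ge\frac12\exp(-\mathrm{KL}(P,P'))$.

## § 3. The formulation of the problem

The categories $\theta_t\in\{0,1\}$ form a stationary sequence. Given the categories, the patterns $X_t\in\mathbb R^d$ are independent, and $X_t$ has the density $f_{\theta_t}$. We write $\mu(w)$ for the probability of a word $w$ of categories, and $q(i\mid w)=\mu(wi)/\mu(w)$. The dependence at lag $j$ is measured by

$$J_j=\max_{w\in\{0,1\}^{j-1}}|q(1\mid 1w)-q(1\mid 0w)|. \tag{3.1}$$

Fix integers $1\le k\le K$ and positive numbers $\delta,\beta,\Lambda$. Let $\mathcal P_k$ be the class of models that satisfy the following conditions.

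**(A1)** The categories form a Markov chain of order at most $K$, and $q(i\mid\alpha)\ge\delta$ for $i=0,1$ and all $\alpha\in\{0,1\}^K$.

**(A2)** $J_j\ge\delta$ for some $j\ge k$.

**(A3)** The densities $f_0,f_1$ vanish outside $[0,1]^d$, have $\beta$-Hölder norm at most $\Lambda$ on $\mathbb R^d$, and satisfy $\|f_1-f_0\|_1\ge\delta$.

Under (A1) we have $J_j=0$ for $j>K$, and $\mu(w)\ge\delta^{|w|}$. The categories are independent exactly when every $J_j$ vanishes. The principal case is therefore $k=1$, where (A2) asks only that some dependence be present.

After the history $\alpha$, the Bayes rule chooses category 1 where

$$D(x\mid\alpha)=q(1\mid\alpha)f_1(x)-q(0\mid\alpha)f_0(x) \tag{3.2}$$

is nonnegative. This is the decision function of [1].

The observer receives unclassified patterns $X_1,\dots,X_n$. Independently, he receives a training sequence of $m$ consecutive patterns with their categories, where $0\le m\le n$. We use two losses. For a decision function $\hat D$, the largest excess probability of misclassification is

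$$e(\hat D)=\max_\alpha\int|D(x\mid\alpha)|\,\mathbf 1\{\hat D\text{ and }D\text{ decide differently at }(x,\alpha)\}\,dx.$$

For estimates of the parameters, with $0\le\hat q\le1$, we put

$$\Delta=\max_\alpha|\hat q(1\mid\alpha)-q(1\mid\alpha)|+\|\hat f_0-f_0\|_1+\|\hat f_1-f_1\|_1 .$$

If $\hat D$ is obtained by substituting these estimates in (3.2), then

$$e(\hat D)\le\max_\alpha\|\hat D(\cdot\mid\alpha)-D(\cdot\mid\alpha)\|_1\le2\Delta . \tag{3.3}$$

It is thus enough to prove upper bounds for $\Delta$ and lower bounds for $e$.

The letters $c,C$ denote positive constants depending only on $K,\delta,\beta,\Lambda,d$. Our estimates have bounded loss, so in the upper bounds we may suppose that $n\ge4K+2$.

## § 4. Learning with a teacher

The densities allowed by (A3) are totally bounded in $L^1$. Take a finite $\delta/8$-net consisting of densities, and let $\mathcal G$ be the finite family of sets $\{g>g'\}$ with $g,g'$ in the net. Write $f_i(G)=\int_Gf_i$. For every pair satisfying (A3), some $G\in\mathcal G$ has

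$$f_1(G)-f_0(G)\ge\delta/4. \tag{4.1}$$

For $G\in\mathcal G$, put $Z_t=\mathbf 1_G(X_t)$ and $a=(a_0,a_1)=(f_0(G),f_1(G))$. We use the $\ell^1$ norm for such pairs. Our first step is to show that the whole problem reduces to the estimation of $a$.

Let $P(z)$ be the probability of a word $z$ in the sequence $(Z_t)$, and let $\hat P(z)$ be its relative frequency among the unclassified patterns. For $|z|=K$, let $W_z(x)$ be the density of $X_t$ on the event $Z_{t-K}\cdots Z_{t-1}=z$. Take a bounded, compactly supported kernel $H$ of integral one whose moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish. With $h=n^{-1/(2\beta+d)}$, set

$$\hat W_z(x)=\frac1{(n-K)h^d}\sum_{t=K+1}^n\mathbf 1\{Z_{t-K}\cdots Z_{t-1}=z\}\,H\Big(\frac{x-X_t}h\Big).$$

Define

$$\eta_n=\max_{G}\max_{|z|\le2K+1}|\hat P(z)-P(z)|,\qquad \zeta_n=\max_{G}\max_{|z|=K}\|\hat W_z-W_z\|_1 .$$

Lemma 1 applies to windows of $2K+1$ consecutive pairs $(\theta_t,X_t)$, with $r=3K+1$ and $\kappa=\delta^K$. Each $W_z$ is a combination of $f_0$ and $f_1$ with coefficients in $[0,1]$. Hence $\hat W_z(x)$ has bias at most $Ch^\beta$ and variance at most $C/(nh^d)$, and it vanishes outside a fixed bounded set. It follows that

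$$E\eta_n\le Cn^{-1/2},\qquad E\zeta_n\le Cn^{-\beta/(2\beta+d)}. \tag{4.2}$$

When $a_0\ne a_1$, put

$$\rho_a(z,1)=\frac{z-a_0}{a_1-a_0},\qquad\rho_a(z,0)=1-\rho_a(z,1),$$

and extend $\rho_a$ to pairs of words of equal length by multiplication. Since $E[\rho_a(Z_t,i)\mid\theta_t]=\mathbf 1\{\theta_t=i\}$, we have

$$\mu(w)=\sum_zP(z)\rho_a(z,w), \tag{4.3}$$

$$\mu(\alpha0)f_0+\mu(\alpha1)f_1=\sum_zW_z\,\rho_a(z,\alpha). \tag{4.4}$$

Given $G$ and an estimate $\hat a\in[0,1]^2$, the algorithm proceeds in three steps.

1. Substitute $\hat a$ and $\hat P$ in (4.3) to obtain $\hat\mu$ on words of length $K+1$. Let $\hat q(1\mid\alpha)$ be $\hat\mu(\alpha1)/(\hat\mu(\alpha0)+\hat\mu(\alpha1))$, truncated to $[0,1]$.
2. Choose $\alpha,\alpha'$ to maximize $|\hat\mu(\alpha0)\hat\mu(\alpha'1)-\hat\mu(\alpha1)\hat\mu(\alpha'0)|$.
3. Substitute $\hat a,\hat\mu,\hat W$ in the equations (4.4) for $\alpha$ and $\alpha'$, and solve for $\hat f_0,\hat f_1$.

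An undefined quantity is replaced by zero, and so is any $\hat f_i$ with $\|\hat f_i\|_1>2$. Thus $\Delta\le7$ always.

**LEMMA 3.** Let the model belong to $\mathcal P_1$. The set $G\in\mathcal G$ and the pair $\hat a$ may depend on the data in any way. On the event $a_1-a_0\ge\delta/8$,

$$\Delta\le C(|\hat a-a|+\eta_n+\zeta_n).$$

**PROOF.** The probabilities in (3.1) are averages of the numbers $q(1\mid\alpha)$, $|\alpha|=K$. By (A2), two of these numbers differ by at least $\delta$. The largest true determinant in step 2 is therefore at least $\delta^{2K+1}$.

Suppose that $|\hat a-a|+\eta_n+\zeta_n$ is below a sufficiently small constant. Then all denominators in the algorithm stay bounded away from zero, including the true and estimated determinants of the chosen pair. Each step is then Lipschitz, which gives the bound. In the remaining case the bound follows from $\Delta\le7$. ∎

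The teacher supplies an estimate of $a$ as follows. Let $\bar f_i(G)$ be the proportion of training patterns of category $i$ that fall in $G$, taken to be zero if there are none. Choose $G\in\mathcal G$ to maximize $\bar f_1(G)-\bar f_0(G)$, and put $\bar a=(\bar f_0(G),\bar f_1(G))$.

**THEOREM 4.1.** With these choices of $G$ and $\hat a=\bar a$, we have, uniformly on $\mathcal P_1$,

$$E\Delta\le C\big((m+1)^{-1/2}+n^{-\beta/(2\beta+d)}\big).$$

**PROOF.** Let $\sigma_m=\max_{G,i}|\bar f_i(G)-f_i(G)|$. By (A1), the number of training patterns in either category stochastically dominates a binomial $(m,\delta)$ variable. Apply Hoeffding's inequality to this variable, and then to the patterns given the categories. This yields

$$P(\sigma_m>x)\le Ce^{-cmx^2}\qquad(0<x\le1). \tag{4.5}$$

If $\sigma_m\le\delta/32$, then (4.1) shows that the chosen set satisfies $a_1-a_0\ge\delta/4-4\sigma_m\ge\delta/8$. Also $|\bar a-a|\le2\sigma_m$. The theorem now follows from Lemma 3, (4.2) and (4.5). ∎

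## § 5. Learning without a teacher

For every finite set $S$ of instants,

$$E\prod_{t\in S}Z_t=E\prod_{t\in S}a_{\theta_t}. \tag{5.1}$$

The unclassified patterns thus reveal the moments of a Markov chain with the two unknown values $a_0,a_1$. The next lemma bounds how closely a chain with slightly different values can imitate those moments. It is the main step of the paper.

**LEMMA 4.** There are $\varepsilon_0\in(0,1/2]$ and $c>0$, depending only on $K$ and $\delta$, with the following property. Let $\theta$ satisfy (A1) and (A2), and let $\theta'$ satisfy (A1). Let $b_0,b_1$ be real numbers with $\varepsilon=|b_0|+|b_1-1|\le\varepsilon_0$. Then

$$\eta:=\max_{S\subset\{0,\dots,2K\}}\Big|E\prod_{t\in S}\theta_t-E\prod_{t\in S}b_{\theta'_t}\Big|\ \ge\ c\,\varepsilon^{2K/k-1}. \tag{5.2}$$

**PROOF.** We may assume that $\varepsilon>0$ and that $\eta$ is below a small constant.

*Step 1: two multiplications.* We work with polynomials in $x_0,\dots,x_{2K}$ of degree at most one in each variable, normed by their largest coefficient. Put

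$$\mathcal E(F)=EF(\theta_0,\dots,\theta_{2K}),\qquad \mathcal E'(F)=EF(b_{\theta'_0},\dots,b_{\theta'_{2K}}).$$

Then $|\mathcal E(F)-\mathcal E'(F)|\le C\eta\|F\|$.

Let $F\circ F'$ be the polynomial of this kind that agrees with $FF'$ on $\{0,1\}^{2K+1}$. Let $F\bullet F'$ be the one that agrees with $FF'$ on $\{b_0,b_1\}^{2K+1}$. Both multiplications are commutative and associative, and they act variable by variable according to

$$x\circ x=x,\qquad x\bullet x=x+r(x),\qquad r(x)=(b_0+b_1-1)x-b_0b_1 .$$

Since $r(0)=-b_0b_1$ and $r(1)=-(1-b_0)(1-b_1)$,

$$\varepsilon/4\le\max(|r(0)|,|r(1)|)\le C\varepsilon. \tag{5.3}$$

Define the commutator

$$[\bar g,g]F=\bar g\bullet(g\circ F)-g\circ(\bar g\bullet F).$$

It vanishes if $\bar g$ and $g$ involve disjoint sets of variables. In general, because the two multiplications differ by $O(\varepsilon)$,

$$\|[\bar g,g]F\|\le C\varepsilon\|\bar g\|\,\|g\|\,\|F\|. \tag{5.4}$$

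In one variable, put $\phi_0=1-x$ and $\phi_1=x$. Direct calculation gives

$$[x,x]\phi_y=r(1-y)\,\phi_{1-y}\qquad(y=0,1). \tag{5.5}$$

Let $\phi'_0,\phi'_1$ be the affine functions with $\phi'_y(b_{y'})=\mathbf 1\{y=y'\}$. For a word $w$, we denote by $\phi_w$ and $\phi'_w$ the corresponding products in consecutive variables.

*Step 2: backward dependence.* Let $I_i$ be the quantity (3.1) for the time reversal of $\theta'$. The reversal also has order at most $K$, so $I_i=0$ for $i>K$.

Choose $l\ge k$ with $J_l\ge\delta$. For a word $w$ attaining the maximum in (3.1),

$$|\mu(0w0)\mu(1w1)-\mu(0w1)\mu(1w0)|=J_l\,\mu(0w)\mu(1w)\ge\delta^{2K+1}.$$

The same determinant for $\theta'$ has absolute value at most $I_l$. The probabilities of these words under the two chains differ by $O(\varepsilon+\eta)$. Therefore

$$J_l\ge c,\qquad I_l\ge c. \tag{5.6}$$

*Step 3: one moment, computed in two ways.* Fix $2\le s\le2K$. For $0\le i,j\le s$, define two predictors:

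- $\gamma_j(x_{s-j},\dots,x_{s-1})$ is the conditional mean of $x_s$ given these variables, under $\mathcal E$;
- $\bar\gamma_i(x_1,\dots,x_i)$ is the conditional mean of $x_0$ given these variables, under $\mathcal E'$.

Put $g_j=\gamma_j-\gamma_{j-1}$ and $\bar g_i=\bar\gamma_i-\bar\gamma_{i-1}$. Since $\gamma_{j-1}$ is an average of $\gamma_j$ over its oldest variable, $\|g_j\|\le CJ_j$. Similarly, $\|\bar g_i\|\le CI_i$.

Let $F$ involve only $x_1,\dots,x_{s-1}$, with $\|F\|\le C$. Write $\approx$ for equality up to $O(I_s+J_s+\eta)$. Eliminating first $x_s$ and then $x_0$, we obtain

$$\mathcal E(x_0Fx_s)\approx\mathcal E\big(x_0(\gamma_{s-1}\circ F)\big)\approx\mathcal E'\big(x_0(\gamma_{s-1}\circ F)\big)=\mathcal E'\big(\bar\gamma_{s-1}\bullet(\gamma_{s-1}\circ F)\big).$$

In the opposite order,

$$\mathcal E'(x_0Fx_s)\approx\mathcal E'\big((\bar\gamma_{s-1}\bullet F)x_s\big)\approx\mathcal E\big((\bar\gamma_{s-1}\bullet F)x_s\big)=\mathcal E\big(\gamma_{s-1}\circ(\bar\gamma_{s-1}\bullet F)\big).$$

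Hence $\mathcal E([\bar\gamma_{s-1},\gamma_{s-1}]F)\approx0$. Expand both predictors into their successive differences. The constant terms contribute nothing, and $\bar g_i$ and $g_j$ have no common variable when $i+j<s$. Thus

$$\Big|\sum_{\substack{1\le i,j<s\\ i+j\ge s}}\mathcal E([\bar g_i,g_j]F)\Big|\le C(I_s+J_s+\eta). \tag{5.7}$$

*Step 4: the terms with $i+j=s$.* For such a term the only common variable is $x_i$. Take

$$F=\phi'_u(x_1,\dots,x_{i-1})\,\phi_y(x_i)\,\phi_w(x_{i+1},\dots,x_{s-1}).$$

Let $\bar\lambda(u)$ be the coefficient of $x_i$ in $\bar g_i$, evaluated at $(b_{u_1},\dots,b_{u_{i-1}})$. Let $\lambda(w)$ be the coefficient of $x_i$ in $g_j$, evaluated at $w$. By the definitions, $\max_u|\bar\lambda(u)|=I_i$ and $\max_w|\lambda(w)|=J_j$.

The polynomial $\phi'_u$ is an eigenvector of every $\bullet$-multiplication in its variables, and $\phi_w$ is an eigenvector of every $\circ$-multiplication in its variables. So (5.5) gives

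$$[\bar g_i,g_j]F=\bar\lambda(u)\,\lambda(w)\,r(1-y)\,\phi'_u\phi_{1-y}\phi_w .$$

If $\varepsilon_0$ is small enough, then

$$\mathcal E(\phi'_u\phi_{1-y}\phi_w)=\mu\big(u(1-y)w\big)+O(\varepsilon)\ge\delta^{2K}/2 .$$

Choose $u,w,y$ to maximize the absolute values of the three scalar factors, and bound the other terms of (5.7) by (5.4). With (5.3), this gives a constant $C_1\ge1$ such that, for all $1\le i,j\le K$,

$$\varepsilon I_iJ_j\le C_1\Big(\varepsilon\sum_{\substack{i'+j'\ge i+j\\(i',j')\ne(i,j)}}I_{i'}J_{j'}+I_{i+j}+J_{i+j}+\eta\Big). \tag{5.8}$$

*Step 5: choice of a dominant pair.* Put $\kappa=1/(2C_1K^2)$. For $R\ge1$, let $i$ and $j$ attain the maxima

$$U=\max_iI_iR^i,\qquad V=\max_jJ_jR^j.$$

Consider two nonzero terms of either sequence. Their ratio lies in $[\kappa,1/\kappa]$ only when $\log R$ belongs to an interval of length at most $2\log(1/\kappa)$. There are fewer than $K^2$ such intervals. Hence, for any $M\ge1$, we can choose

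$$(M/\varepsilon)^{1/k}\le R\le\kappa^{-2K^2}(M/\varepsilon)^{1/k} \tag{5.9}$$

so that, in each sequence, all other terms are at most $\kappa$ times the largest.

By (5.6), both $U$ and $V$ are at least $cR^k\ge cM/\varepsilon$. Fix $M$ so that $U,V\ge8C_1/\varepsilon$.

Since $R\ge1$, each product in the sum in (5.8) is at most $\kappa UVR^{-(i+j)}=\kappa I_iJ_j$. The sum is therefore absorbed by half of the left side. Multiplying the remaining inequality by $R^{i+j}$, we get

$$\varepsilon UV\le2C_1\big(U+V+\eta R^{2K}\big).$$

Our choice of $M$ ensures that $2C_1(U+V)\le\varepsilon UV/2$. Consequently

$$\eta\ge\frac{\varepsilon UV}{4C_1R^{2K}}\ge\frac{16C_1}{\varepsilon R^{2K}},$$

and (5.2) follows from (5.9). ∎

We now construct the algorithm. Put $\varepsilon_1=\delta\varepsilon_0/16$, and start from a set $G\in\mathcal G$ and a guess $\bar a\in[0,1]^2$. Estimate the moments (5.1), for all $S\subset\{0,\dots,2K\}$, from the frequencies of words of length $2K+1$.

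Among all chains satisfying (A1) and all pairs in $[0,1]^2$ within $\varepsilon_1$ of $\bar a$, choose measurably a chain and a pair $\hat a$ that minimize the largest deviation from these estimates. This is a minimization over a compact set whose dimension does not depend on $n$. Finally, apply the algorithm of Section 4 to $\hat a$.

**THEOREM 5.1.** Put $r_n=n^{-k/(4K-2k)}+n^{-\beta/(2\beta+d)}$. The following statements hold uniformly on $\mathcal P_k$.

(i) If a fixed starting point $(G,\bar a)$ satisfies $a_1-a_0\ge\delta/8$ and $|\bar a-a|\le\varepsilon_1$, then $E\Delta\le Cr_n$, with no teacher.

(ii) With no teacher and no guess, one can construct a list of at most $C$ estimators, one of which satisfies $E\Delta\le Cr_n$.

(iii) If $(G,\bar a)$ is taken from the training sequence as in Section 4, then $E\Delta\le C(r_n+e^{-cm})$.

**PROOF.** Under the conditions of (i), the true chain and the true pair $a$ are among the competitors. The fitted moments therefore differ from the true ones by at most $C\eta_n$.

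Apply the map $x\mapsto(x-a_0)/(a_1-a_0)$ to the values of both chains. It changes the bound on the moments by a bounded factor. It sends $a$ to $(0,1)$, and it sends $\hat a$ to a pair $b$ with

$$|\hat a-a|\le|b_0|+|b_1-1|\le16\varepsilon_1/\delta=\varepsilon_0 .$$

Lemma 4 now gives

$$|\hat a-a|\le C\eta_n^{\,k/(2K-k)}. \tag{5.10}$$

The exponent is at most one, so (i) follows from Jensen's inequality, (4.2) and Lemma 3.

For (ii), start the algorithm from every $G\in\mathcal G$ and every point of a fixed $\varepsilon_1$-net of $[0,1]^2$. By (4.1), one of these starting points satisfies the conditions of (i).

For (iii), those conditions hold on the event $\sigma_m\le\varepsilon_1/2$. The complement of this event has probability at most $Ce^{-cm}$ by (4.5). Since (5.10) and Lemma 3 hold for each realization of the data, the assertion follows. ∎

In particular, a given law of the unclassified patterns arises from at most $C$ models in $\mathcal P_1$. Indeed, under that law each estimator in the list has at most one limit in probability.

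## § 6. The order of mean convergence

We now construct pairs of models that show these rates cannot be improved.

A stationary binary renewal process is specified by its hazards. The hazard $p_j$ is the conditional probability of a one when the last one occurred $j$ instants earlier. If $p_j$ is constant for $j>L$, the process is a Markov chain of order at most $L$. Put $S_0=1$ and $S_j=\prod_{i\le j}(1-p_i)$.

**LEMMA 5.** Suppose that two stationary renewal processes have hazards in $[1/5,4/5]$, and that corresponding hazards differ by at most $\omega$. Then the divergence between their laws on $N$ consecutive instants is at most $CN\omega^2$.

**PROOF.** After a finite history containing a one, the probability of a one is a hazard. After a history consisting of $j\ge0$ zeros, it is $S_j/\sum_{i\ge j}S_i$. The reciprocal of this number is

$$\sum_{i\ge0}\prod_{l=j+1}^{j+i}(1-p_l).$$

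This sum lies in $[5/4,5]$ and is Lipschitz in the hazards for the supremum norm. So all conditional probabilities lie in $[1/5,4/5]$, and they differ between the two processes by at most $C\omega$. The chain rule for the divergence gives the result. ∎

By *thinning* we mean changing each one to zero, independently, with probability $\varepsilon$.

**LEMMA 6.** Let $A(x)=\sum A_lx^l$ and $1/A(x)=\sum A^*_lx^l$ have bounded real coefficients, with $A_0=1$ and $A_1>0$. For small $\varepsilon>0$, put $\tau=\varepsilon/(2A_1)$. Then there are numbers

$$p=\tfrac12+\tfrac12\varepsilon+O(\varepsilon^2),\qquad p'=\tfrac12-\tfrac14\varepsilon,$$

and a renewal process with hazards $p_j$, whose thinning has hazards $p'_j$, with the following properties. We have $p_1=\frac14+O(\varepsilon)$ and $p'_1=(1-\varepsilon)p_1$. For $j\ge2$,

$$|p_j-p|\le\frac{C3^j}\varepsilon\sum_{l\ge j}|A_l|\tau^l,\qquad |p'_j-p'|\le\frac{C3^j}\varepsilon\sum_{l\ge j}|A^*_l|\tau^l. \tag{6.1}$$

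In particular, $p_j$ and $p'_j$ equal $\frac12+O(\varepsilon)$ uniformly in $j\ge2$. The constants here depend only on $A$.

**PROOF.** Put $B(z)=A(\tau z)$, whose coefficient of $z$ is $\varepsilon/2$. Define $p=p'B(1)/(1-\varepsilon)$, which has the stated expansion. With $\ell(z)=1-(1-p)z$ and $\tilde\ell(z)=1-(1-p')z$, set

$$Q(z)=\frac{\tilde\ell(z)B(z)-(1-\varepsilon)\ell(z)}{\varepsilon(1-z)},\qquad S(z)=\frac{Q(z)}{\ell(z)}. \tag{6.2}$$

The numerator of $Q$ vanishes at $z=1$. Hence $-\varepsilon Q_j$ is the sum of the coefficients of that numerator of degree greater than $j$. This gives

$$Q_0=1,\qquad Q_1=\tfrac14+O(\varepsilon),\qquad |Q_j|\le\frac2\varepsilon\sum_{l\ge j}|A_l|\tau^l\quad(j\ge2).$$

It follows that the coefficients of $S$ satisfy $S_j=(1-p)^j(\frac32+O(\varepsilon))\ge3^{-j}$, uniformly in $j\ge1$.

Define $p_j=1-S_j/S_{j-1}$. The identity $Q=\ell S$ reads $Q_j=S_{j-1}(p-p_j)$. This proves the assertions about $p_j$, and shows that these numbers are valid hazards.

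The probabilities of a one at lag $j\ge0$ after a one have the generating function $1/((1-z)S(z))$. Thinning gives another renewal process and multiplies each of these probabilities with $j\ge1$ by $1-\varepsilon$. The corresponding function $\tilde S$ of the thinned process therefore satisfies

$$\frac1{\tilde S}=\varepsilon(1-z)+\frac{1-\varepsilon}S=\frac{\tilde\ell B}Q .$$

Consequently

$$\tilde\ell\,\tilde S=\frac QB=\frac{\tilde\ell-(1-\varepsilon)\ell/B}{\varepsilon(1-z)}. \tag{6.3}$$

The numerator again vanishes at $z=1$. For $j\ge2$, the coefficient of $z^j$ in (6.3) is thus at most $2\varepsilon^{-1}\sum_{l\ge j}|A^*_l|\tau^l$ in absolute value. That coefficient equals $\tilde S_{j-1}(p'-p'_j)$.

Each $p'_j$ is $1-\varepsilon$ times an average of the original hazards, and $p'_1=(1-\varepsilon)p_1$. In particular $p'_j\le2/3$, so $\tilde S_{j-1}\ge3^{-j}$. This proves the second part of (6.1). ∎

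We next fix two densities. Let $\varphi$ be a smooth density supported in $[0,1]^d$ that is constant and positive on a small cube $\Gamma$. Choose a smooth function $\chi$ with $|\chi|\le1$ and $\int\varphi\chi=0$, such that $\chi=0$ on $\Gamma$ and $\chi=1$ on a ball $\Gamma'$ where $\varphi>0$. Put

$$f_0^*=\varphi\,(1-0.9\chi),\qquad f_1^*=\varphi\,(1+0.9\chi).$$

For the rest of the paper we assume that the class is large enough to contain our examples:

**(A4)** $\delta\le\min\{1/5,\ \frac12\|f_1^*-f_0^*\|_1\}$, and $\Lambda$ is at least twice the Hölder norm of each $f_i^*$.

**THEOREM 6.1.** Assume (A4), and put $L=\lfloor K/k\rfloor$. For $0\le m\le n$, every learning procedure satisfies

$$\sup_{\mathcal P_k}Ee(\hat D)\ge c\Big(\min\{(m+1)^{-1/2},n^{-1/(4L-2)}\}+n^{-\beta/(2\beta+d)}+e^{-Cm}\Big).$$

**PROOF.** We obtain each of the three terms separately, first for $k=1$, so that $L=K$.

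*The first term.* Let $A$ be the Butterworth polynomial $\prod(1-x/\xi)$, where $\xi$ runs over the $L$ zeros of $1+(-x^2)^L$ with negative real part. It has real coefficients, $A_1>0$, and

$$A(x)A(-x)=1+(-x^2)^L .$$

Thus $A_l=0$ for $l>L$. The coefficients of $1/A(x)=A(-x)/(1+(-x^2)^L)$ are bounded, and they vanish for $L<l<2L$. Lemma 6 therefore gives

$$p_j=p,\qquad |p'_j-p'|\le C\varepsilon^{2L-1}\qquad(j>L). \tag{6.4}$$

Consider the following two models.

- Model I has the hazards $p_j$, and the densities $f_0=f_0^*$ and $f_1=(1-\varepsilon)f_1^*+\varepsilon f_0^*$.
- Model II has the hazards $p'_j$ for $j\le L$ and $p'$ for $j>L$, and the densities $f_0=f_0^*$ and $f_1=f_1^*$.

Both chains have order at most $L$, and both have $J_1=\frac14+O(\varepsilon)$. So both models belong to the class when $\varepsilon$ is small.

The patterns of Model I can be generated by thinning its categories and then using $f_0^*,f_1^*$. By (6.4), Lemma 5 and data processing, the divergence between the two laws of the unclassified patterns is at most $Cn\varepsilon^{4L-2}$.

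For the training sequences, the hazards differ by $O(\varepsilon)$ and the ratio of the densities is $1+O(\varepsilon)$. Their divergence is at most $Cm\varepsilon^2$. The total divergence is therefore at most one when

$$\varepsilon=c\min\{(m+1)^{-1/2},n^{-1/(4L-2)}\}.$$

On $\Gamma$, after the history $0^K$, the decision function equals $(2p-1)\varphi\ge\varepsilon\varphi/2$ in Model I and $-\varepsilon\varphi/2$ in Model II. For every $\hat D$, the sum of the two losses is thus at least $c\varepsilon$. Lemma 2 with $N=1$ gives the first term.

*The second term.* Use the first-order chain with $q(1\mid0)=\frac12$ and $q(1\mid1)=\frac14$. Place $N\asymp h^{-d}$ disjoint cubes of side $h\asymp n^{-1/(2\beta+d)}$ in $\Gamma$, with lower corners $y_l$. Let $\psi\ne0$ be smooth, supported in the unit cube, and of integral zero. Take

$$f_0=f_0^*,\qquad f_1=f_1^*+ch^\beta\sum_l\sigma_l\,\psi\big((x-y_l)/h\big).$$

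For small $c$ these models belong to the class. Even if all categories are revealed, neighbouring models have divergence at most $C(m+n)h^{2\beta+d}\le C$. On the $l$-th cube, $D(\cdot\mid0^K)$ changes sign with $\sigma_l$ and has $L^1$ norm of order $h^{\beta+d}$. Lemma 2 gives a lower bound of order $h^\beta$.

*The third term.* Use the same chain with the densities $f_0^*,f_1^*$, and compare it with the model obtained by exchanging the names of the categories. The unclassified patterns have the same law in both. The likelihood ratio of the training sequences is at least $(4\cdot19)^{-m}$. On $\Gamma'$ we have $D\ge0.4\varphi$ in the first model and $D\le-0.4\varphi$ in the second. Lemma 2 gives the third term.

For general $k$, replace each chain above by the interleaving of $k$ independent copies of it. The resulting chain is stationary and has order at most $kL\le K$. Its $J_k$ equals the original $J_1$, and $q(1\mid0^K)$ is unchanged. Divergences add over the copies, so the three arguments apply as before. ∎

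We can now state the main result.

**THEOREM 6.2.** Assume (A4), let $k$ divide $K$, and let $0\le m\le n$. Put

$$r_{m,n}=\min\{(m+1)^{-1/2},n^{-k/(4K-2k)}\}+n^{-\beta/(2\beta+d)}.$$

Then, with the infima taken over all learning procedures,

$$c\,(r_{m,n}+e^{-Cm})\le\inf\sup_{\mathcal P_k}Ee(\hat D)\le2\inf\sup_{\mathcal P_k}E\Delta\le C\,(r_{m,n}+e^{-cm}).$$

**PROOF.** The first inequality is Theorem 6.1, and the second follows from (3.3). For the third, use the algorithm of Theorem 4.1 or that of Theorem 5.1(iii), according to which entry of the minimum is smaller. ∎

The case $k=1$ gives (1.1). At the other extreme, $k=K$, the term $n^{-1/(4K-2)}$ becomes $n^{-1/2}$. The slow rate is therefore caused by chains whose dependence is appreciable at short lags and faint at long ones.

Finally we show that the bound on the memory cannot be replaced by factorial forgetting. For a renewal process, $e(\hat D)$ is defined by taking the supremum over all histories that contain a one.

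**THEOREM 6.3.** Assume (A4). Consider the models with densities satisfying (A3) whose categories form a stationary renewal process such that:

(i) all hazards lie in $[1/5,4/5]$, and $J_1\ge1/5$;

(ii) for each $j\ge1$, histories that agree in their last $j$ categories give conditional probabilities differing by at most $2/(j+1)!$.

On this class, every procedure has $\sup Ee(\hat D)\ge c(m+1)^{-1/2}$, however many unclassified patterns it receives.

**PROOF.** Apply Lemma 6 with $A(x)=e^x$. For $j\ge2$, both bounds in (6.1) are at most $C(2\varepsilon)^{j-1}/j!$. For small $\varepsilon$, both the renewal process and its thinning therefore satisfy (i) and (ii).

Form Models I and II as in Theorem 6.1, but now give Model II all the hazards $p'_j$ unchanged. The two laws of the unclassified patterns are then identical. The training sequences have divergence at most $Cm\varepsilon^2$.

After a history ending in $100$, the probabilities of a one in the two models are

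$$p_3=\tfrac12+\tfrac12\varepsilon+O(\varepsilon^2),\qquad p'_3=\tfrac12-\tfrac14\varepsilon+O(\varepsilon^2).$$

On $\Gamma$, the two decision functions thus have opposite signs and absolute value at least $c\varepsilon$. Lemma 2 with $\varepsilon=c(m+1)^{-1/2}$ gives the assertion. ∎

Three questions are not settled here:

- whether the list in Theorem 5.1(ii) can always be reduced to the two namings of the categories;
- the exact exponent when $k$ does not divide $K$;
- the corresponding rates for three or more categories.

The first has no effect on Theorem 6.2, because naming the categories already costs a term $e^{-\Theta(m)}$.

## References

[1] The source paper, on pattern classification by learning with and without a teacher from dependent categories. Its author and title were omitted from the copy used here.

[2] E. Gassiat, A. Cleynen and S. Robin, Finite state space non parametric hidden Markov models are in general identifiable, arXiv:1306.4657.

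[3] G. Alexandrovich, H. Holzmann and A. Leister, Nonparametric identification and maximum likelihood estimation for hidden Markov models, *Biometrika* 103 (2016); arXiv:1404.4210.

[4] Y. De Castro, E. Gassiat and C. Lacour, Minimax adaptive estimation of nonparametric hidden Markov models, *J. Mach. Learn. Res.* 17 (2016); arXiv:1501.04787.

[5] K. Abraham, E. Gassiat and Z. Naulet, Frontiers to the learning of nonparametric hidden Markov models, arXiv preprint (2023).

[6] A. Sarkar and D. B. Dunson, Bayesian higher order hidden Markov models, arXiv:1805.12201.

[7] G. Gemelos, S. Sigurjónsson and T. Weissman, Universal minimax discrete denoising under channel uncertainty, arXiv:cs/0504060.

[8] V. Castelli and T. M. Cover, On the exponential value of labeled samples, *Pattern Recognition Letters* 16 (1995), 105–111.

[9] P. Heinrich and J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, *Ann. Statist.* 46 (2018), 2844–2870.

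[10] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.* 48 (2020), 1981–2007.

[11] S. Butterworth, On the theory of filter amplifiers, *Experimental Wireless and the Wireless Engineer* 7 (1930), 536–541.

[12] J. L. Doob, *Stochastic Processes*, Wiley, 1953.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
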